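# Sharp Asymptotics for the Number of Integer Variables Needed to Enforce Stationarity up to a Root Margin, with Application to Autoregressive Time-Series

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper we study how many integer variables are needed to enforce stationarity of an autoregressive (AR) model of order at most $P$. We consider mixed-integer convex constraints, independent of the data, which exclude every explosive model and admit every model whose inverse roots have modulus at most $1-\varepsilon$, where $0<\varepsilon\le 1/2$. As $P\varepsilon\to\infty$, the least possible number of integer variables is asymptotic to
$$\frac{\log_2^2(P\varepsilon)}{2\log_2(1/(1-\varepsilon))},$$
and a linear formulation of polynomial size attains it asymptotically. As $P\varepsilon\to0$ with $P\ge3$, the least number is asymptotic to $\gamma_P\log_2(1/(P\varepsilon))$, where $\gamma_P=\lfloor P/4\rfloor$, increased by $1/2$ if $P\equiv3\pmod 4$. In this second regime we do not bound the size of the formulation. Both lower bounds allow arbitrary convex constraints and unbounded integer variables.

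**Keywords:** Mixed-Integer Representability, Lower Bounds, Stationarity, Autoregressive Time-Series

## 1 Introduction

Choosing the order of an AR model and estimating its coefficients can be posed as one mixed-integer problem. In this paper we ask what it costs to make stationarity part of that problem.

### Stationarity in mixed-integer AR fitting

Di Gangi, Lapucci, Schoen and Sortino [8] minimize an information criterion through a sequence of mixed-integer quadratic programs. For orders 1 and 2 they impose stationarity by linear inequalities. For higher orders they test the solution afterwards and, if the test fails, forbid that order altogether. As they point out, this may remove good models.

One would like to extend their constraints to all orders. We will see that no exact extension exists, even for order 3, so some tolerance is unavoidable. A natural one is a margin on the roots, since automatic procedures already reject models with a root too close to the unit circle [11].

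### Convex and mixed-integer approximations

In control theory the stationarity region is known as the set of Schur stable polynomials. Convex subsets of it can be built around a chosen central polynomial [2, 10], and stability of a polytope of polynomials can be tested through phases [5]. These results concern one convex set at a time. Recent work proves NP-hardness of stabilization problems [1, 13], which does not determine how many integer variables a description of the region needs.

In integer programming, the midpoint lemma of Lubin, Zadik and Vielma [14] gives a general method for lower bounds. Lower bounds for combinatorial problems, under restrictions on size, are proved in [7, 15]. A single nonconvex square can be approximated with logarithmically many binary variables [4]. We are not aware of published bounds of this kind for the stationarity region.

### Outline of the contributions of this paper

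Let $m(P,\varepsilon)$ be the least number of integer variables in a data-independent formulation with margin $\varepsilon\le1/2$. We determine it asymptotically, leading constant included, on both sides of the scale $\varepsilon=1/P$.

- As $P\varepsilon\to\infty$, we prove a lower bound and match it with a linear formulation of polynomial size. For a fixed margin, the answer is of order $\log^2P$. In particular, polynomially many convex inner approximations cannot cover the models with that margin, while quasi-polynomially many can.
- As $P\varepsilon\to0$ with $P\ge3$, we prove $m(P,\varepsilon)\sim\gamma_P\log_2(1/(P\varepsilon))$, uniformly in $P$ and with no restriction on size. The sequence $\gamma_1,\gamma_2,\dots$ begins $0,0,\frac12,1,1,1,\frac32,2$. It vanishes exactly for the two orders treated in [8].

Section 2 defines the problem. Sections 3 and 4 treat the two regimes. Section 5 derives consequences for model selection and fitting.

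## 2 Stationarity Constraints in Mixed-Integer Models

We write $\log$ for $\log_2$ and $\log^+=\max\{0,\log\}$. Constants in $O(\cdot)$ are absolute unless stated otherwise. For $\varphi\in\mathbb R^P$ let
$$\pi_\varphi(z)=1-\varphi_1z-\dots-\varphi_Pz^P=\prod_{j=1}^P(1-\zeta_jz).$$
The $\zeta_j$ are the *inverse roots*. Models of lower order have some $\zeta_j=0$. Put $\rho=1-\varepsilon$ and
$$S_P=\{\varphi:\max_j|\zeta_j|<1\},\qquad S_P(\varepsilon)=\{\varphi:\max_j|\zeta_j|\le\rho\}.$$
The open set $S_P$ is the stationarity region. Its closure $\bar S_P$ is given by $\max_j|\zeta_j|\le1$, and models outside $\bar S_P$ are *explosive*. The *dilation* $\varphi_j\mapsto\rho^j\varphi_j$ is linear and multiplies all inverse roots by $\rho$.

**Definition 1** An *$\varepsilon$-formulation* with $m$ integer variables is a convex set $\mathcal K\subseteq\mathbb R^{P+k+m}$, for any $k$, such that
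$$F=\{\varphi:\ (\varphi,u,v)\in\mathcal K\text{ for some }u\in\mathbb R^k,\ v\in\mathbb Z^m\}$$
satisfies $S_P(\varepsilon)\subseteq F\subseteq\bar S_P$. The least possible $m$ is denoted by $m(P,\varepsilon)$.

We allow the boundary of $S_P$ because the constraints in [8] are non-strict. All the formulations we construct satisfy $F\subseteq S_P$.

Call a subset of $S_P(\varepsilon)$ *conflicting* if the midpoint of any two distinct members is explosive. The next statement is the midpoint lemma [14] in our setting.

**Lemma 1** *If $\mathcal C$ is conflicting, then $m(P,\varepsilon)\ge\log|\mathcal C|$, and at least $|\mathcal C|$ convex subsets of $\bar S_P$ are needed to cover $S_P(\varepsilon)$.*

*Proof* Lift each member to a feasible point $(\varphi,u,v)$. If two of the vectors $v$ agreed modulo 2, the midpoint of the two lifts would be feasible. Hence $|\mathcal C|\le2^m$. Also, a convex subset of $\bar S_P$ contains at most one member. ∎

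We also need a counting bound. For $0<t<1$, the number of vectors in $\mathbb Z^n$ with $1$-norm at most $nA$ is at most $t^{-nA}((1+t)/(1-t))^n$. Take $t=A/(A+1)$ if $A\ge1$, and $t=\sqrt A/2$ otherwise. It follows that such a vector can be specified with
$$n\log^+A+O\big(n\min\{1,\sqrt A\}\big)+1\quad\text{bits.}\tag{1}$$

## 3 Models of High Order

In this section $0<\varepsilon\le1/2$ and
$$\lambda=\ln(1/\rho)\in[\varepsilon,2\varepsilon],\qquad \ell=\ln(P\varepsilon),\qquad m^\star=\frac{\ell^2}{2\lambda\ln2}=\frac{\log^2(P\varepsilon)}{2\log(1/\rho)}.$$

**Proposition 1** *There is an absolute constant $\ell_0$ such that the following hold whenever $0<\varepsilon\le1/2$ and $\ell\ge\ell_0$.*

*(a) There is a conflicting set $\mathcal C$ with $\log|\mathcal C|\ge(1-O(\ell^{-1/2}))\,m^\star$.*

*(b) There is an $\varepsilon$-formulation with at most $(1+O(\ell^{-1/2}))\,m^\star$ integer variables, all binary, given by rational linear constraints of total encoding length $P^{O(1)}$.*

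*Consequently $m(P,\varepsilon)=(1+O(\ell^{-1/2}))\,m^\star$.*

The squared logarithm and the volume argument below are familiar from the metric entropy of analytic functions [12]. Here we must also turn separation into explosive midpoints, and approximation into linear constraints.

For the second task we work with $\ln\pi_\varphi$, whose Taylor coefficients are the parameters of Bloomfield's exponential model [6]. Binary variables switch fixed filters on and off, and the selected filters must approximately invert $\pi_\varphi$. Their product plays a role similar to that of the central polynomial in [10]. Below, $\|g\|_1$ is the sum of the absolute values of the coefficients of $g$.

**Lemma 2** *Let $Q\ge\max\{P,M,2\}$, and let $g_1,\dots,g_M$ be real polynomials with $\deg g_i\le Q$ and $\|g_i\|_1\le Q$. Consider a Boolean circuit of size at most $Q$ with $m$ inputs and $M$ outputs. Suppose that for every $\varphi\in S_P(\varepsilon)$ some output vector $b$ of the circuit satisfies*
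$$\max_{|z|=1}\Big|\ln\pi_\varphi(z)-\sum_{i=1}^Mb_ig_i(z)\Big|\le\frac1{10},\tag{2}$$
*where $\ln\pi_\varphi$ is the analytic branch vanishing at $0$. Then there is a rational linear $\varepsilon$-formulation of encoding length $Q^{O(1)}$ with $m$ integer variables, all binary.*

*Proof* The inputs of the circuit are the binary variables. Represent a NOT gate by $y=1-x$ and an AND gate by $\max\{0,x+x'-1\}\le y\le\min\{x,x'\}$, with $y$ continuous. These constraints force the outputs $b_i$ to take their Boolean values.

Truncate the exponential series of $-g_i$ after $O(Q)$ terms and round the coefficients. This gives a rational polynomial $F_i$, of degree and encoding length $Q^{O(1)}$, with $|F_ie^{g_i}-1|\le1/(20M)$ on the unit circle.

Let $D=P+\sum_i\deg F_i$ and $U=2^P\prod_i(1+\|F_i\|_1)$. Choose a set $Z$ of $O(D)$ rational points on the circle, of polynomial encoding length, such that every point of the circle is within arc distance $1/(2D)$ of $Z$. The coefficients of polynomials $u_0,\dots,u_M$ of degree at most $D$ are continuous variables. We impose
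$$u_0=\pi_\varphi,\tag{3a}$$
$$|u_i-u_{i-1}|\le Ub_i,\qquad |u_i-F_iu_{i-1}|\le U(1-b_i),\qquad i=1,\dots,M,\tag{3b}$$
$$|\operatorname{Re}u_M(z)-1|\le\tfrac14,\qquad|\operatorname{Im}u_M(z)|\le\tfrac14,\qquad z\in Z,\tag{3c}$$
where (3b) is read coefficient by coefficient. All these constraints are linear.

At a feasible point, $u_M=\pi_\varphi\prod_iF_i^{b_i}$. Let $s=\max_{|z|=1}|u_M-1|$. Bernstein's inequality and (3c) give $s\le\sqrt2/4+s/2$, so $s<1$. By the maximum principle, $u_M$ has no zero in the closed unit disk. Hence $\varphi\in S_P$.

Conversely, let $\varphi\in S_P(\varepsilon)$, choose $b$ as in (2), and put $u_i=\pi_\varphi\prod_{j\le i}F_j^{b_j}$. Then (3b) holds because $\|\pi_\varphi\|_1\le2^P$. On the circle, $|u_M-1|\le e^{1/10+1/20}-1<1/4$, so (3c) holds too. ∎

*Proof of Proposition 1* We take the two statements in turn.

**(a)** Put $K_0=\lceil\sqrt\ell/\lambda\rceil$, $K=\lfloor\ell/\lambda\rfloor$ and $J=\lfloor P/K\rfloor\ge e^\ell/(2\ell)$. Let $\mathcal H$ be the real span of $z^{K_0},\dots,z^K$, and write $\|h\|_{(r)}=\max_{|z|=r}|h(z)|$. To each $h$ in
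$$\mathcal B=\{h\in\mathcal H:\ \|h\|_{(1/\rho)}\le1/2\}$$
associate the model with $\pi_\varphi=(1+h)^J$. This polynomial has degree at most $P$ and no zero in $|z|\le1/\rho$, so $\varphi\in S_P(\varepsilon)$.

Suppose that the models of $h,\tilde h\in\mathcal B$ have a non-explosive midpoint. Then $(1+h)^J+(1+\tilde h)^J$ has no zero in the open unit disk $\mathbb D$. Therefore
$$G=J\big(\ln(1+h)-\ln(1+\tilde h)\big)$$
omits the values $\pm i\pi$ on $\mathbb D$. It also vanishes to order at least $K_0$ at the origin.

Let $\Pi:\mathbb D\to\mathbb C\setminus\{\pm i\pi\}$ be a holomorphic universal covering with $\Pi(0)=0$. As in the classical proof of Schottky's theorem, write $G=\Pi\circ\omega$ with $\omega:\mathbb D\to\mathbb D$ and $\omega(0)=0$. Since $\Pi$ is locally injective, $\omega$ also vanishes to order at least $K_0$. Schwarz's lemma gives $|\omega(z)|\le|z|^{K_0}$.

Thus $|G|\le C_0:=\max_{|w|\le1/2}|\Pi(w)|$ on the circle of radius $r=2^{-1/K_0}$. The exponential is $\frac32$-Lipschitz on the half-plane $\operatorname{Re}w\le\ln\frac32$, so
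$$\|h-\tilde h\|_{(r)}\le\delta:=2C_0/J.$$

Take a maximal subset $\mathcal C$ of $\mathcal B$ with pairwise distances greater than $\delta$ in this norm. The associated models are conflicting, and the balls of radius $\delta$ around $\mathcal C$ cover $\mathcal B$. All the norms $\|\cdot\|_{(r)}$ differ only by a diagonal scaling of the coefficients. Comparing volumes therefore gives
$$|\mathcal C|\ge\prod_{k=K_0}^K\frac{(\rho r)^k}{2\delta}.$$
Now $\ln(1/(2\delta))\ge\ell-O(\ln\ell)$, and $k\ln(1/r)\le\sqrt\ell$ for $k\le K$. Hence
$$\ln|\mathcal C|\ge\sum_{k=K_0}^K\big(\ell-k\lambda-O(\sqrt\ell)\big)\ge\frac{(\ell-K_0\lambda)^2}{2\lambda}-O\Big(\frac{\ell^{3/2}}\lambda\Big).$$
Since $K_0\lambda\le\sqrt\ell+1$, this proves (a).

**(b)** For $\varphi\in S_P(\varepsilon)$ write
$$f=\ln\pi_\varphi=\sum_{k\ge1}f_kz^k,\qquad f_k=-\frac1k\sum_j\zeta_j^k.$$
We split $f$ into frequency windows, encode each piece, and apply Lemma 2.

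*One window.* For an integer $\beta\ge1$ let $\tau_i(k)=\max\{0,1-|k/\beta-i|\}$ and $E_i(z)=\sum_{k\in\mathbb Z}\tau_i(k)z^k$. On the unit circle $|E_i|$ equals the Fejér kernel $E_0$, which has degree less than $\beta$ and constant term 1. So for $n\ge\beta$,
$$\frac1n\sum_{\xi^n=1}|E_i(w\xi)|=1\qquad(|w|=1).\tag{4}$$

A *window* is a function $\chi=\sum_{i=i_0}^{i_0+a-1}\theta_i\tau_i$ with $\theta_i\in[0,1]$, where either $i_0\ge2$ or $i_0=\beta=1$. Put
$$\nu=(i_0-1)\beta+1,\qquad n=(a+3)\beta,\qquad f_\chi=\sum_k\chi(k)f_kz^k.$$
For $i\ge i_0$, the function $E_i(z)/z^\nu$ is a polynomial. By the maximum principle for subharmonic functions, the average in (4) is then at most $|w|^\nu$ for $|w|\le1$. Since
$$f_\chi(z)=-\sum_j\sum_i\theta_i\int_0^1E_i(t\zeta_jz)\,\frac{dt}t,$$
we obtain
$$\frac1n\sum_{\xi^n=1}|f_\chi(\xi)|\le\frac{aP\rho^\nu}\nu.\tag{5}$$

Consider the polynomial $H=\sum_{i=i_0-1}^{i_0+a}E_i$. Its coefficients equal 1 on the support of $\chi$ and vanish outside an open interval of length $n$. Therefore
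$$f_\chi(z)=\frac1n\sum_{\xi^n=1}f_\chi(\xi)H(z/\xi).\tag{6}$$
By conjugate symmetry, the samples $f_\chi(\xi)$ are determined by $n$ real numbers, namely their real and imaginary parts on the upper half of the circle. Given $\eta>0$, round these numbers toward zero to multiples of $\eta/(2(a+2))$.

By (4), using the rounded samples in (6) gives a real polynomial within $\eta$ of $f_\chi$ on the circle. By (5), the vector of integer multipliers has $1$-norm at most $nA$, where
$$A=\frac{2a(a+2)P\rho^\nu}{\nu\eta}.$$
Its encoding length is bounded by (1).

*Choice of the windows.* Let $\beta_*$ be the power of two with $2\le\beta_*\lambda<4$. Use the piecewise linear partition of unity with knots
$$0,1,2,4,\dots,\beta_*,\ 2\beta_*,\ 3\beta_*,\ 4\beta_*,\dots$$
The hat function at 1 is $\tau_1$ with $\beta=1$. The hat function at $2\beta$, for $\beta=1,2,4,\dots,\beta_*/2$, is $\tau_2+\frac12\tau_3$.

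For these low windows take $\eta=\beta/(100\beta_*)$. Their errors sum to $1/100$. Since $\nu\ge\beta$ and $P/\beta_*\le e^\ell$, we have $A=O(e^\ell(\beta_*/\beta)^2)$. Their total cost is
$$\sum_\beta O\big(\beta(\ell+\log(\beta_*/\beta))\big)=O(\ell/\lambda).$$

The remaining hat functions are $\tau_2,\tau_3,\dots$ with $\beta=\beta_*$. Group them into consecutive blocks of $q=\lceil\sqrt\ell\rceil$. Block $j\ge0$ is a window with $i_0=2+jq$ and $a=q$, and we give it accuracy $\eta=1/(100(j+1)^2)$. These errors sum to less than $1/50$. With $\sigma=q\beta_*\lambda\in[2q,4q)$,
$$n=\Big(1+\frac3q\Big)\frac\sigma\lambda,\qquad A_j=O\big(q^2(j+1)^2e^{\ell-j\sigma}\big).$$
Let $j_*=\lceil\ell/\sigma\rceil\le q$. Then
$$\sum_{j\le j_*}\big(\ln^+A_j+O(1)\big)\le\frac{\ell^2}{2\sigma}+O(\ell),\qquad\sum_{j>j_*}\sqrt{A_j}=O(1).$$

Discard the windows with $\nu>\lambda^{-1}\ln(20P/\varepsilon)$. Since $|f_k|\le P\rho^k$, this adds an error of at most $1/20$, so the total error is below $1/10$. Only $O(\ln(P/\varepsilon))=O(\ell/\lambda)$ windows remain. By (1), the total number of bits is at most
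$$\frac n{\ln2}\Big(\frac{\ell^2}{2\sigma}+O(\ell)\Big)+O(\ell/\lambda)=(1+O(\ell^{-1/2}))\,m^\star.$$

*Size.* As $1/\varepsilon\le P$, all degrees, dimensions $n$ and radii $nA$ are $P^{O(1)}$. Encode each integer vector by its lexicographic rank in its $1$-norm ball, and decode unused ranks as zero. A vector is recovered from its rank in polynomial time, coordinate by coordinate, using a table of the numbers of integer points in smaller balls.

Hence a circuit of size $P^{O(1)}$ outputs the two's complement digits $b_i$ of all the entries. By (6), the approximation of $f$ has the form $\sum_ib_ig_i$, for fixed real polynomials $g_i$ of degree and $1$-norm $P^{O(1)}$. Lemma 2 now applies. ∎

When the margin is fixed, neither the windows nor the decoding circuit are needed.

*Example 1* Fix $\varepsilon$, and let $K=\lceil\lambda^{-1}\ln(20P/\varepsilon)\rceil$. Round $f_1,\dots,f_K$ toward zero to multiples of $1/(20K)$, and drop the other coefficients. The error on the circle is at most $1/10$. The $k$-th multiplier needs $1+\lceil\log(1+20KP\rho^k)\rceil$ two's complement digits.

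Use these digits directly as the binary variables in (3), with polynomials $g_i$ of the form $\pm2^jz^k/(20K)$. Summing over $k$ gives an explicit linear formulation of polynomial size with
$$\frac{\log^2P}{2\log(1/\rho)}+O_\varepsilon(\log P\log\log P)$$
binary variables. By Proposition 1(a), its leading term cannot be improved.

## 4 Models Close to the Unit Circle

In this section $P\varepsilon\le1/4$ and $L=\log(1/(P\varepsilon))\ge2$. Let
$$\gamma_P=\begin{cases}\lfloor P/4\rfloor+\frac12&\text{if }P\equiv3\pmod4,\\ \lfloor P/4\rfloor&\text{otherwise.}\end{cases}$$

**Proposition 2** *For all $P\ge1$ and $0<\varepsilon\le1/(4P)$, the following hold.*

*(a) There is a conflicting set $\mathcal C$ with $\log|\mathcal C|\ge\gamma_PL-O(P)$.*

*(b) There is a rational linear $\varepsilon$-formulation, of unrestricted size, with at most $\gamma_PL+O(P\log L)$ integer variables, all binary.*

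*Since $\gamma_P\ge P/6$ for $P\ge3$, for these orders $m(P,\varepsilon)=(1+O(L^{-1}\log L))\,\gamma_PL$.*

### 4.1 The lower bound

We work with the monic polynomials $z^P\pi_\varphi(1/z)$. By dilation, it suffices to find real monic polynomials with roots in the closed unit disk such that every pairwise midpoint has a root of modulus greater than $1/\rho$.

*Example 2* For $\tau\in[0,1]$ let $B_\tau(z)=(z-\tau)(z^2-\tau z+1)$. The midpoint of $B_\tau$ and $B_{\tilde\tau}$ is
$$B_{(\tau+\tilde\tau)/2}(z)+\tfrac14(\tau-\tilde\tau)^2z.$$
If $e_1,e_2,e_3$ are the elementary symmetric functions of its roots, then
$$\prod_{i<j}(1-\zeta_i\zeta_j)=1-e_2+e_1e_3-e_3^2=-\tfrac14(\tau-\tilde\tau)^2.$$
For $\tau\ne\tilde\tau$, one factor must be real and negative. If all roots had modulus at most $1/\rho$, the product would be at least $-(\rho^{-2}-1)(1+\rho^{-2})^2>-32\varepsilon$, because $\varepsilon\le1/4$. So $|\tau-\tilde\tau|\ge12\sqrt\varepsilon$ forces a root of modulus greater than $1/\rho$.

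It follows that $m(3,\varepsilon)\ge\frac12\log(1/\varepsilon)-\log12$. In particular, neither $S_3$ nor $\bar S_3$ has a mixed-integer convex formulation.

*Proof of Proposition 2(a)* The cases $P\le2$ are trivial, and Example 2 covers $P=3$. Let $n=\lfloor P/4\rfloor\ge1$, $s=1/(2n)$ and $c_j=1+js$. Let $\kappa>0$ be a small absolute constant. Consider the polynomials
$$B(z)\prod_{j=1}^n\big(z^2-(c_j+t_j)z+1\big)^2,\qquad t_j\in12\varepsilon\mathbb Z\cap[0,\kappa s].\tag{7}$$
If $P\equiv3\pmod4$, then $B=B_\tau$ with $\tau\in12\sqrt\varepsilon\,\mathbb Z\cap[0,\kappa]$. Otherwise $B=z^{P-4n}$. All roots lie in the closed unit disk.

To control the interaction between factors, put
$$\Lambda_j(t)=\sum_{l\ne j}\frac{t_l}{c_j-c_l}.$$
Hilbert's inequality states that the matrix with zero diagonal and off-diagonal entries $1/(j-l)$ has Euclidean operator norm at most $\pi$. Thus $\|\Lambda(t)\|_2\le\pi\kappa\sqrt n$, and the integer vector $(\lfloor\Lambda_j(t)/\kappa\rfloor)_j$ has $1$-norm at most $5n$. By (1), it takes $2^{O(n)}$ values. Keep only the vectors $t$ giving its most frequent value.

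At least $2^{-O(n)}(\kappa s/(12\varepsilon))^n$ vectors $t$ remain. When $P\equiv3\pmod4$, there are also at least $\kappa/(12\sqrt\varepsilon)$ values of $\tau$. The family therefore has the required size.

Take two distinct members, with parameters $(t,B)$ and $(\tilde t,\tilde B)$. If $t=\tilde t$, Example 2 applies. Otherwise we may assume that $\Delta=t_j-\tilde t_j\ge12\varepsilon$ for some $j$. For $|v-i|\le1/2$ put
$$y=c_j+\frac{t_j+\tilde t_j}2+\frac{\Delta v}2,$$
and let $z$ be the solution of $z+1/z=y$ with $|z|>1$. It is analytic in $v$ because $\operatorname{Im}y>0$. The sum of the two polynomials vanishes at $z$ if
$$(v-1)^2E(v)+(v+1)^2=0,\qquad E(v)=\frac{B(z)}{\tilde B(z)}\prod_{l\ne j}\Big(\frac{y-c_l-t_l}{y-c_l-\tilde t_l}\Big)^2.\tag{8}$$
Since $|y-c_j|\le2\kappa s$,
$$\ln\Big(1-\frac{t_l}{y-c_l}\Big)=-\frac{t_l}{c_j-c_l}+O\Big(\frac{\kappa^2}{(j-l)^2}\Big).$$
The logarithm of the product in (8) is therefore $-2(\Lambda_j(t)-\Lambda_j(\tilde t))+O(\kappa^2)=O(\kappa)$. Also $B/\tilde B=1+O(\kappa)$, because $B_\tau(z)=z(z-\tau)(y-\tau)$. Fix $\kappa$ so that $|E-1|\le1/4$.

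Equation (8) reads $2(v^2+1)+(E-1)(v-1)^2=0$. On $|v-i|=1/2$, the first term has modulus at least $3/2$ and the second at most 1. By Rouché's theorem there is a solution inside this circle. At that solution,
$$|z|-1/|z|\ge\operatorname{Im}y>\Delta/4\ge3\varepsilon>1/\rho-\rho,$$
so $|z|>1/\rho$. ∎

### 4.2 The upper bound

Call $\varphi\in S_P(\varepsilon)$ *generic* if its inverse roots are nonzero and distinct. Generic models are dense in $S_P(\varepsilon)$. For such a model define the phase
$$\Theta(x)=\frac x2+\sum_j\operatorname{Arg}\big(1-\zeta_je^{-ix/P}\big),$$
which we study on $I=[0,\pi P]$.

Let $\mathcal W$ be the set of points $w=x_w+iy_w$ such that $e^{iw/P}$ is an inverse root. We call these points *roots*. They satisfy $y_w\ge2^{-L}$, and there are $P$ of them in each period of width $2\pi P$. The set $\mathcal W$ is invariant under the group $\Gamma$ generated by the reflections in the lines $x=0$ and $x=\pi P$.

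The Poisson kernel of the disk is the periodization of that of the half-plane, so
$$\Theta'(x)=\sum_{w\in\mathcal W}k_w(x),\qquad k_w(x)=\frac{y_w}{|x-w|^2}.\tag{9}$$
In particular, $\Theta$ increases on $I$ from $0$ to $\pi P/2$.

The following lemma combines the bounded phase condition [5] with a disjunctive formulation [3].

**Lemma 3** *Suppose that every generic model in $S_P(\varepsilon)$ is assigned a binary word of length at most an integer $b$. Suppose also that models with the same word satisfy $|\Theta-\tilde\Theta|<\pi$ on $I$. Then there is a rational linear $2\varepsilon$-formulation with $b+1$ binary variables.*

*Proof* Take finitely many models with the same word. At each point of the unit circle, the values of their polynomials $\pi_\varphi$ have arguments in an interval of length less than $\pi$. No convex combination can vanish there. By continuity of the inverse roots, their convex hull lies in $S_P$.

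The closed convex hulls of the classes thus lie in $\bar S_P$ and cover $S_P(\varepsilon)$. There are fewer than $2^{b+1}$ of them. After dilation they become compact convex subsets of $S_P$, and they cover $S_P(2\varepsilon)$ because $\rho^2\ge1-2\varepsilon$.

Enclose each in a rational polytope contained in $S_P$. Index these polytopes as $Q_v$, $v\in\{0,1\}^{b+1}$, with repetitions allowed. Then $\mathcal K=\operatorname{conv}\bigcup_v(Q_v\times\{v\})$ is the required formulation. ∎

*Proof of Proposition 2(b)* We construct words as in Lemma 3, of length $\gamma_PL+O(P\log L)$. Applying the construction with $\varepsilon/2$ then proves the claim. The idea is that, at each binary scale, a cluster of roots costs one bit and an isolated root costs half a bit.

We use two standard encodings. An integer $k$ has a self-delimiting code of length $\log(2+|k|)+O(\log\log(4+|k|))$ [9]. A sequence of $O(P)$ nonnegative integers with sum $O(P)$ takes $O(P)$ bits in unary. The same then holds for a monotone sequence of $O(P)$ integers in a range of size $O(P)$.

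*Notation.* Let $\mathcal N=\{w\in\mathcal W:0<x_w<\pi P\}$, so that $|\mathcal N|\le\lfloor P/2\rfloor$. Put
$$d_w=\min\{1,\operatorname{dist}(w,\mathcal W\setminus\{w\})\}.$$
A root is *shallow* if $x_w\in I$ and $y_w<1$. It is *isolated* if $w\in\mathcal N$ and $y_w\le d_w/16$.

For a shallow root, let $r_w$ be the largest power of two not exceeding $d_w/16$ if $w$ is isolated, and not exceeding $y_w$ otherwise. Then $y_w<2r_w$. If $w\in\mathcal N$, then also $d_w<32r_w$. Put $\hat x_w=r_w\lfloor x_w/r_w\rfloor$ if $w\in\mathcal N$, and $\hat x_w=x_w$ otherwise. Let $\hat w=\hat x_w+ir_w$.

The *gate* of an isolated root is the interval $W_w=[\hat x_w-2r_w,\hat x_w+2r_w]$. Every $x\in W_w$ satisfies $|x-w|\le d_w/4$. Hence the gates are disjoint and lie in the interior of $I$. Every other root $v$ is at distance at least $3d_w/4$ from $W_w$, so $k_v$ varies by a factor of at most 2 on $W_w$. Put
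$$\psi_w(x)=\Theta(x)-\arctan\frac{x-x_w}{y_w},\qquad\mu_w=\int_{W_w}\Theta'.$$
Then $\psi_w'=\sum_{v\ne w}k_v$ and $\sum_w\mu_w\le\pi P/2$.

The word has three parts.

*Part 1: approximate roots.* Let $D=\sum_{y_w\ge1}k_w$. It varies by a factor of at most 4 on any interval of length 1. Record $\lceil D(j)\rceil$ for all integers $j\in I$. These numbers have sum $O(P)$, so they take $O(P)$ bits.

Next record $r_w$ and $\hat x_w$ for each shallow root, and whether it is isolated. Each $r_w$ takes $O(\log L)$ bits, and each position $0$ or $\pi P$ takes $O(1)$ bits.

For the other positions, order the shallow roots in $\mathcal N$ by nondecreasing $r_w$. Call the integers in $I$, together with $\pi P$, *anchors*. Attach each root to the horizontally nearest anchor or earlier root, and let $e_w\le1$ be the horizontal distance to it.

The resulting forest has $O(P)$ vertices, so its shape takes $O(P)$ bits. List the roots' data in preorder. The position of the parent of $w$ is then already known to within $r_w$, so $\hat x_w$ is specified by an integer of modulus at most $e_w/r_w+3$. Part 1 has length at most
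$$\sum_{w\in\mathcal N\text{ shallow}}\log^+\frac{e_w}{100r_w}+O(P\log L).\tag{10}$$

*Part 2: approximate phase.* Define $G=\psi_w$ on each gate $W_w$, and $G=\Theta$ elsewhere on $I$. At both endpoints of a gate, $G$ jumps upward. So $G$ is nondecreasing, with values in $[0,\pi P/2]$.

Let $w$ be shallow, and let $x$ be real and outside $W_w$ if $w$ is isolated. Then $|x-w|\ge r_w$ and $|w-\hat w|\le2r_w$, which gives $k_w(x)\le18k_{\hat w}(x)$. By (9), away from the gate endpoints,
$$G'(x)\le V(x):=4\lceil D(\lfloor x\rfloor)\rceil+18\sum_{w\text{ shallow}}\ \sum_{g\in\Gamma}k_{g\hat w}(x),\qquad x\in I.$$
The function $V$ is determined by Part 1. Each inner sum has integral $\pi$ over $I$, so $\int_IV=O(P)$.

Cut $I$ at the gate endpoints. Subdivide further, by a rule depending only on Part 1, into $O(P)$ intervals on each of which $\int V\le1/4$. Record $\lfloor4G\rfloor$ at their midpoints. This monotone sequence takes $O(P)$ bits. Models agreeing on Parts 1 and 2 have the same gates and satisfy
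$$|G-\tilde G|<1\quad\text{on }I.\tag{11}$$

*Part 3: the gates.* For an isolated root $w$, let $\theta_w$ be a multiple of $\pi/2$ nearest to $\Theta(x_w)$. Let $\hat y_w$ be the largest power of two not exceeding $y_w$. Let $M_w$ be the least power of two with
$$M_w\ge\max\Big\{\sup_{W_w}\psi_w',\ \frac{|\Theta(x_w)-\theta_w|}{r_w},\ \frac{y_w}{r_w^2}\Big\}.\tag{12}$$
Put
$$h_w=\Theta(x_w)-\theta_w-2M_w(x_w-\hat x_w),\qquad q_w=\Big\lfloor\frac{h_w}{\sqrt{M_w\hat y_w}}\Big\rfloor.$$
Record $\theta_w,\hat y_w,M_w$ and $q_w$, from left to right.

Since $\sup_{W_w}\psi'_w\le\mu_w/(2r_w)$, we have $M_wr_w\le4+\mu_w$. Also $|h_w|\le3M_wr_w$ and $M_wr_w^2\ge y_w$, so
$$\log(2+|q_w|)\le\frac12\log\frac{M_wr_w^2}{y_w}+O(1)\le\frac12\log\frac{d_w}{y_w}+O(1+\mu_w).\tag{13}$$
The $\theta_w$ form a monotone sequence. The exponents of $\hat y_w$ and $M_w$, and the coding overhead of $q_w$, take $O(\log L+\mu_w)$ bits. Part 3 therefore has length at most
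$$\frac12\sum_{w\text{ isolated}}\log\frac{d_w}{y_w}+O(P\log L).\tag{14}$$

*Equal words give close phases.* Outside the gates, (11) suffices. Consider a gate with roots $w,\tilde w$ in the two models and common values $M,\hat y$. Suppose that $\Theta(x)-\tilde\Theta(x)\ge\pi$ at some point of the gate. Write
$$\Theta(x)-\tilde\Theta(x)=\psi_w(x)-\psi_{\tilde w}(x)+T,\qquad T=\arctan\frac{x-x_w}{y_w}+\arctan\frac{x_{\tilde w}-x}{y_{\tilde w}}.$$
By (11), $T>\pi-1$, which forces $x_w<x<x_{\tilde w}$. With $\Delta=x_{\tilde w}-x_w$ we have $T\le\pi-2\arctan(\hat y/\Delta)$. Hence $\hat y/\Delta<1$, and so $T\le\pi-\hat y/\Delta$.

Both functions $\psi$ are $M$-Lipschitz on the gate, and $\psi_w(x_w)=\Theta(x_w)$. Thus
$$\psi_w(x)-\psi_{\tilde w}(x)\le\Theta(x_w)-\tilde\Theta(x_{\tilde w})+M\Delta=h_w-h_{\tilde w}-M\Delta<\sqrt{M\hat y}-M\Delta.$$
Since $M\Delta+\hat y/\Delta\ge2\sqrt{M\hat y}$, we obtain $\Theta(x)-\tilde\Theta(x)<\pi$, a contradiction. Exchanging the two models gives $|\Theta-\tilde\Theta|<\pi$ on $I$.

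*Length of the word.* For $s>0$ let
$$\mathcal A(s)=\{w\in\mathcal N\text{ shallow}:100r_w<s<e_w\},\qquad\mathcal E(s)=\{w\text{ isolated}:y_w<s<d_w\}.$$
The sums in (10) and (14) add up to
$$\int_{2^{-L}}^1\Big(|\mathcal A(s)|+\frac12|\mathcal E(s)|\Big)\frac{ds}{s\ln2}.\tag{15}$$

Members of $\mathcal A(s)$ are at horizontal distance greater than $s$ from each other and from the ends of $I$. Each has $d_w<32r_w<s/3$, so it has a neighbour $w'\in\mathcal N$ within distance $s/3$. The pairs $\{w,w'\}$ are disjoint. Their members have imaginary part less than $s$ and do not belong to $\mathcal E(s)$. Hence
$$2|\mathcal A(s)|+|\mathcal E(s)|\le|\{w\in\mathcal N:y_w<s\}|.\tag{16}$$
So (15) is at most $|\mathcal N|L/2$. This is at most $\gamma_PL$ unless $P\equiv2\pmod4$ and $|\mathcal N|=P/2$.

*The remaining case.* Now $|\mathcal N|$ is odd and there are no real inverse roots. Thus $Y=\max_{\mathcal W}y_w$ is attained in $\mathcal N$. We claim that every isolated root satisfies
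$$M_wr_w^2=O(P\min\{d_w,Y\}).\tag{17}$$
If $Y\ge d_w/2$, this follows from $M_wr_w\le4+\mu_w$. Suppose that $Y<d_w/2$. We bound the three terms in (12).

The third term is at most $Y/r_w^2$. The first is $O(PY/d_w^2)$, by summing (9) over periods.

For the second, note that every other root has horizontal distance at least $d_w/2$ from $w$. Write $\zeta_je^{-ix_w/P}=\rho_je^{i\alpha_j}$. For each inverse root other than the one corresponding to $w$, and each $t\in[0,1]$,
$$|1-te^{i\alpha_j}|\ge|\sin(\alpha_j/2)|\ge\frac{d_w}{2\pi P}.$$
Since $1-\rho_j\le Y/P$, the number $\operatorname{Arg}(1-\rho_je^{i\alpha_j})$ is within $2\pi Y/d_w$ of $\operatorname{Arg}(1-e^{i\alpha_j})$. The latter is congruent to $\alpha_j/2$ modulo $\pi/2$. For the inverse root corresponding to $w$, both the argument and $\alpha_j/2$ vanish modulo $\pi/2$.

Finally, $x_w+\sum_j\alpha_j\in\pi\mathbb Z$ because $\prod_j\zeta_j$ is real. Thus $|\Theta(x_w)-\theta_w|\le2\pi PY/d_w$, and (17) follows.

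If there are isolated roots, let $w^\star$ be one with the largest $d_w$. For this root alone, use (17) in the first inequality of (13). At a cost of $O(\log P)$ bits, this removes $w^\star$ from $\mathcal E(s)$ in (15) for all $s>Y$. The quantity $2|\mathcal A(s)|+|\mathcal E(s)|$ is then at most $|\mathcal N|-1$ at every scale:

- If $s\le Y$, the right side of (16) is at most $|\mathcal N|-1$.
- If $s>Y$ and $\mathcal E(s)$ was nonempty, it contained $w^\star$, which has been removed.
- If $\mathcal E(s)$ was empty, the left side of (16) is even, while $|\mathcal N|$ is odd.

So the integral is at most $(|\mathcal N|-1)L/2=\gamma_PL$. ∎

The two propositions also determine the order of magnitude between the two regimes.

**Corollary 1** *There is an absolute constant $\varepsilon_0>0$ such that, for $P\ge3$ and $0<\varepsilon\le\varepsilon_0$, the number $m(P,\varepsilon)$ is within absolute constant factors of*
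$$P\log\Big(2+\frac1{P\varepsilon}\Big)\quad\text{if }P\varepsilon\le1,\qquad\qquad\frac1\varepsilon\log^2(2+P\varepsilon)\quad\text{if }P\varepsilon\ge1.$$

*Proof* The propositions cover $P\varepsilon\le t_0$ and $P\varepsilon\ge T_0$, for suitable absolute constants. Put $\varepsilon_0=t_0/(2T_0)$. In the remaining range $P\ge2T_0$, and monotonicity gives
$$m(P,T_0/P)\le m(P,\varepsilon)\le m(P,t_0/P).$$
Both bounds are of order $P$, as are the two expressions in the statement. ∎

## 5 Application to Model Selection and Fitting

For a series $X_1,\dots,X_N$ and a penalty $\alpha\ge0$, put
$$R(\varphi,c)=\sum_{t=P+1}^N\Big(X_t-c-\sum_{j=1}^P\varphi_jX_{t-j}\Big)^2,\qquad \mathrm{IC}(\varphi)=\min_c\ N\ln\frac{R(\varphi,c)}N+\alpha\operatorname{ord}(\varphi),$$
where $\operatorname{ord}(\varphi)$ is the order of the model. This is the conditional likelihood criterion used in [8], and it includes AIC, BIC and HQIC. As in that paper, we consider only series with $\min R>0$.

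The next result shows that, for closed feasible sets, both inclusions in Definition 1 are forced by the fitting problem.

**Proposition 3** *Let $N\ge2P+2$, and let $F\subseteq\mathbb R^P$ be a nonempty closed set, chosen independently of the series.*

*(a) If $S_P(\varepsilon)\not\subseteq F$, then $\inf_F\mathrm{IC}-\inf_{S_P(\varepsilon)}\mathrm{IC}$ is unbounded above over series of length $N$.*

*(b) If $F\not\subseteq\bar S_P$, then for some series of length $N$ an explosive model in $F$ has smaller criterion than every non-explosive model.*

*(c) Fix $\varepsilon\in(0,1/2]$ and let $P\ge2$. For any rational series, solving $P^{O_\varepsilon(\log P)}$ convex quadratic programs of polynomial size yields at most $P+1$ stationary models, one of which has criterion at most $\inf_{S_P(\varepsilon)}\mathrm{IC}$.*

*Proof* Given $\varphi^\star$, set $X_1=\dots=X_P=0$ and $X_t=1+\sum_j\varphi_j^\star X_{t-j}$ for $t>P$. Then add $\eta\ne0$ to $X_N$, so that $R(\varphi^\star,1)=\eta^2$.

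The regression rows for $t=P+1,\dots,2P+1$, with the intercept first, form a triangular matrix with unit diagonal. These equations do not involve $X_N$. Therefore
$$R(\varphi,c)\ge\kappa\,\|(\varphi-\varphi^\star,c-1)\|^2$$
for some $\kappa>0$ independent of $\eta$. In particular, $\min R>0$.

As $\eta\to0$, $\mathrm{IC}(\varphi^\star)$ tends to $-\infty$, while $\mathrm{IC}$ stays bounded below on any closed set not containing $\varphi^\star$. Taking $\varphi^\star\in S_P(\varepsilon)\setminus F$ proves (a). Taking $\varphi^\star\in F\setminus\bar S_P$ proves (b).

For (c), use the formulation of Example 1. For each $p=0,\dots,P$ and each assignment of its binary variables, minimize $R$ subject to (3) and $\varphi_{p+1}=\dots=\varphi_P=0$. Keep the best solution for each $p$. It is stationary and has order at most $p$. Its residual is no larger than that of any model of order $p$ in $S_P(\varepsilon)$. ∎

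Suppose, then, that data-independent mixed-integer convex constraints with a closed feasible set $F$ are to guarantee a non-explosive fit and a bounded loss relative to $S_P(\varepsilon)$. They must use at least $m(P,\varepsilon)$ integer variables, however large the permitted loss is.

Conversely, the constraints (3) can be added to the subproblems of [8], which remain mixed-integer convex quadratic programs. No order then has to be discarded.

## 6 Conclusions

The stationarity constraints of [8] have no exact mixed-integer convex extension beyond order 2. With a root margin $\varepsilon\le1/2$, we have determined the least number of integer variables asymptotically, both as $P\varepsilon\to\infty$ and, for $P\ge3$, as $P\varepsilon\to0$. In both regimes, nonlinear convex constraints and general integers give no advantage in the leading term over linear constraints and binary variables. In the first regime, neither does superpolynomial size.

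We have not shown that the leading term in the second regime can be attained with a small formulation, nor whether the error term $O(P\log L)$ is necessary. The lower bounds do not apply to constraints generated adaptively from the data. We have not tested the formulations numerically, and the large constant $U$ in (3) would require care in an implementation.
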